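# Multi-Step Methods for Proximal Sweeps: Sharp Stability and the Exact Acceleration Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sun speed up alternating projections between two subspaces by mixing past iterates, with backward differentiation (BDF) weights or with tuned weights. We ask what such mixing can do when each sweep passes through $m$ convex sets or, more generally, $m$ proximal maps. We find the exact stability limit of two-step methods for $m\ge9$. It shows that BDF2 converges on every such problem if and only if $m\le 9$. We also prove that the best fixed-point residual after $K$ sweeps has order exactly $K^{-1-2/m}$, with constants independent of $m$. For $m\ge3$, the best $\tau$-step method with constant weights gains a factor of order $\tau^{2/m}$ on ill-conditioned problems.

## 1 Introduction

We study the fixed-point problem

$$
x=Tx,\qquad T=\mathrm{prox}_{f_m}\circ\cdots\circ\mathrm{prox}_{f_1},\qquad m\ge2, \tag{1}
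$$

where the $f_i$ are proper closed convex functions on $\mathbb R^n$ and the solution set $X$ is nonempty. One evaluation of $T$ is a *sweep*. Indicator functions give cyclic projections, and the sets need not intersect. A multi-step method mixes earlier iterates before each sweep:

$$
y_k=\sum_{l=1}^{\tau}\xi_l\,x_{k-l},\qquad x_k=Ty_k,\qquad \sum_l\xi_l=1. \tag{2}
$$

BDF2 is the choice $(\xi_1,\xi_2)=(4/3,-1/3)$. We also consider methods whose order and weights depend on $k$.

Huang and Sun [1] apply (2) to two subspaces. They recommend BDF weights in practice, observe that two tuned weights improve the rate from $1-\rho$ to $1-\sqrt\rho$, and suggest looking for higher order accelerating schemes. We ask what becomes of these conclusions when there are more than two sets and the sets are merely convex.

### 1.1 Related Work

**Accelerated projections.** For two sets, a sweep is a projected gradient step. Nesterov's acceleration therefore applies [2], and residuals of order $K^{-2}$ are attainable [3]. Chebyshev acceleration for two sets is studied in [4]. For more than two subspaces, the classical line-search acceleration need not help [5]. Moreover, the limit cycles of three or more sets have no variational characterization [6], so the usual objective function is missing.

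**Fixed-point methods.** Halpern's iteration has residual $O(1/K)$ for every nonexpansive map [7], which is optimal for that class [8]. Two-step methods with inertia $\alpha$ are analyzed in [9, 10]. Since $T$ is $m/(m+1)$-averaged, that theory gives convergence when $m\alpha(1+\alpha)<(1-\alpha)^2$. This condition never covers BDF2.

**Tools.** Numerical ranges of products of projections were determined in [11], and we use the circulant examples of [12, 13]. Our lower bounds combine these examples with conformal mapping [14] and a resisting oracle [15]. Our upper bounds use O'Shea–Zames–Falb multipliers [16], which entered optimization through [17]. We also borrow the homotopy argument of [18], the diagonal scaling behind the secant criterion [19], and recursive regularization [20]. The main new ingredients are explicit multipliers of fractional order $2/m$, which let the nonlinear upper bounds meet the linear lower bounds.

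### 1.2 Contributions

- We find the exact range of inertia that is safe for every problem (1) with $m\ge9$. In particular, BDF2 tolerates nine sets and fails on ten.
- We give an explicit long-memory method that accelerates every problem (1), and show that the resulting rates are optimal.
- We determine how the best rate of (2) depends on the order $\tau$. For $m\ge3$, no fixed order improves the dependence on the conditioning.

The table collects the results. Here $R=\mathrm{dist}(x_0,X)$, the conditioning parameter $\rho$ is defined in Section 2, and all constants hidden in $\Theta$ are absolute.

| Method | Quantity | Result | Thm. |
|---|---|---|---|
| two steps, $m\ge9$ | safe inertia $\alpha\ge0$ | $(1+2\alpha)\cos^m(\pi/m)<1$ | 4.1 |
| $\tau$ steps, $m\ge3$ | best convergence factor | $1-\Theta(\min\{\tau^{2/m}\rho,\ \rho^{m/(m+2)}\})$ | 3.3, 5.5 |
| any deterministic | sweeps for relative error $\varepsilon$ ($\rho,\varepsilon\le\frac12$) | $\Theta(\rho^{-m/(m+2)}\log(1/\varepsilon))$ | 3.2, 5.3 |
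| any deterministic | residual after $K$ sweeps | $\Theta(R/K^{1+2/m})$ | 3.2, 5.4 |

Section 2 sets up the problem classes. Section 3 proves the lower bounds on subspaces. Section 4 treats two-step methods over general functions, Section 5 treats acceleration, and Section 6 concludes.

## 2 Characterization of proximal sweeps

Throughout, $\gamma=2/m$, norms are Euclidean, and $\mathrm i$ is the imaginary unit.

### 2.1 Problem classes

Let $\mathcal T_m$ be the class of maps (1), in all dimensions. These maps are nonexpansive, so $X$ is closed and convex. The identity is a proximal map, so $\mathcal T_m\subset\mathcal T_{m+1}$. For $x^*\in X$, put

$$
\Phi(y)=\|y-x^*\|^2-\|Ty-x^*\|^2\ge0 .
$$

**Definition.** $T$ is *$\rho$-regular*, where $0<\rho<1$, if $\Phi(y)\ge\rho\,\mathrm{dist}^2(y,X)$ for all $y$ and all $x^*\in X$. The class $\mathcal T_m(\rho)$ consists of the $T\in\mathcal T_m$ with Lipschitz constant at most $\sqrt{1-\rho}$. Its members are $\rho$-regular.

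A sweep from $z_0=y$ visits the points $z_i=\mathrm{prox}_{f_i}(z_{i-1})$, and $z_{i-1}-z_i\in\partial f_i(z_i)$. Let $z_i^*$ be the points visited from $x^*$. The differences $z_i-z_i^*$ form a sweep for the functions

$$
z\mapsto f_i(z_i^*+z)-f_i(z_i^*)-\langle z_{i-1}^*-z_i^*,z\rangle .
$$

Our methods commute with translations. In proving upper bounds we may therefore assume

$$
x^*=0,\qquad f_i\ge f_i(0)=0\quad\text{for all } i. \tag{3}
$$

### 2.2 Multipliers

A *multiplier* is a function $M(\zeta)=\sum_{l\in\mathbb Z\setminus\{0\}}h_l(1-\zeta^l)$ on the unit circle, with summable $h_l\ge0$. It acts on sequences by $(Mz)_k=\sum_lh_l(z_k-z_{k-l})$. We identify a sequence with its transform $\sum_k z_k\zeta^k$, so that this action is multiplication by $M$. Unmarked integrals are averages over the circle. Scalar inequalities are applied to vectors coordinatewise.

**Lemma 2.1** ([16]). *Let $f\ge f(0)=0$ be convex, and let $z,a\in\ell^2(\mathbb Z;\mathbb R^n)$ satisfy $a_k\in\partial f(z_k)$. Then $\sum_k\langle a_k,(Mz)_k\rangle\ge0$ for every multiplier $M$.*

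*Proof.* The values $f(z_k)$ are summable because $0\le f(z_k)\le\langle a_k,z_k\rangle$. Hence $\sum_k\langle a_k,z_k-z_{k-l}\rangle\ge\sum_k(f(z_k)-f(z_{k-l}))=0$ for each $l$. ∎

### 2.3 Examples

**Example: Subspaces.** Here $X$ is the intersection, and $T$ is $\rho$-regular whenever $\|T|_{X^\perp}\|^2\le1-\rho$.

**Example: Convex feasibility.** If convex sets $C_i$ intersect, then $X=\bigcap_i C_i$ and

$$
\Phi(y)\ge\sum_i\|z_i-z_{i-1}\|^2\ge\frac1m\max_i\mathrm{dist}^2(y,C_i).
$$

So an error bound $\mathrm{dist}(y,X)\le\kappa\max_i\mathrm{dist}(y,C_i)$ gives $\rho=1/(m\kappa^2)$.

**Example: Gradient steps.** A map is a proximal map exactly when it is the nonexpansive gradient of a convex function [21]. Thus a sweep may include gradient steps of length at most $1/L$ on convex $L$-smooth functions.

## 3 Subspace convergence analyses

Define

$$
\Sigma=\{w\ne0:|\arg w|<(1+\gamma)\pi/2\},\qquad \Lambda=\{\lambda\ne0:1-1/\lambda\notin\Sigma\}.
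$$

We regard complex lines in $\mathbb C^m$ as planes in $\mathbb R^{2m}$.

**Lemma 3.1.** *For $\lambda\in\Lambda$ and $0<\rho<1$, there are $m$ complex lines whose sweep has norm at most $\sqrt{1-\rho}$ and has the eigenvalue $(1-\rho)\lambda$.*

*Proof.* By conjugation, assume $\lambda=|\lambda|e^{\mathrm i\phi}$ with $\phi\ge0$. The number $1/\lambda-1$ lies in the closed sector $|\arg|\le\pi/2-\pi/m$. Consequently

$$
|\lambda|\le1,\qquad \phi\le\frac\pi2-\frac\pi m,\qquad |\lambda|\cos\frac\pi m\le\cos\Big(\frac\pi m+\phi\Big).
$$

Put $\nu=((1-\rho)|\lambda|)^{1/m}e^{\mathrm i\phi/m}$. For $m\ge3$, concavity of $\log\cos$ gives

$$
\cos\Big(\frac\pi m+\phi\Big)\cos^m\frac{\pi-\phi}m\le\cos^{m+1}\frac\pi m .
$$

Hence $\mathrm{Re}(\nu e^{-\mathrm i\pi/m})\le\cos(\pi/m)$, and $\nu$ lies in the convex hull of the $m$th roots of unity. For $m=2$ this is immediate.

Write $\nu=\sum_{j=1}^mp_j\omega^j$, where $\omega=e^{2\pi\mathrm i/m}$ and $p$ is a probability vector. The unit vectors $e_i=(\sqrt{p_j}\,\omega^{-ij})_j$ satisfy $e_m=e_0$ and $e_i^*e_{i-1}=\nu$. The sweep through the lines $\mathbb Ce_1,\dots,\mathbb Ce_m$ is $T=\nu^{m-1}e_me_1^*$. Thus $Te_0=\nu^me_0$ and $\|T\|^2\le|\nu|^m\le1-\rho$. ∎

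### 3.1 Arbitrary methods

**Theorem 3.2.** *Consider a deterministic method that accesses $T$ only through $K$ evaluations. For each $\rho\in(0,1)$, there is a $\rho$-regular sweep of $m$ affine subspaces, with $R=1$, on which its output $y$ satisfies*

$$
\mathrm{dist}(y,X)\ge r^K,\qquad \|y-Ty\|\ge\frac\rho2\,r^K,\qquad r=\frac{1-\rho^{m/(m+2)}}{1+\rho^{m/(m+2)}} .
$$

*The choice $\rho=(2K+1)^{-1-\gamma}$ gives $\|y-Ty\|\ge1/(49K^{1+2/m})$.*

*Proof.* Let $\lambda(u)=\big[1-\big(\frac{1-u}{1+u}\big)^{1+\gamma}\big]^{-1}$. Then $u\lambda(u)$ is analytic in the unit disc and continuous on its closure. Also $\lambda(u)\in\Lambda$ for $|u|=1$, $u\ne-1$, and $(1-\rho)\lambda(r)=1$.

Let $p$ be a polynomial of degree at most $K$. The Poisson formula for $u^Kp((1-\rho)\lambda(u))$ gives

$$
r^{2K}|p(1)|^2\le\int|p((1-\rho)\lambda(u))|^2\,d\pi_r(u),
$$

where $\pi_r$ is harmonic measure at $r$. The right side involves finitely many moments. By Carathéodory's theorem, we may replace $\pi_r$ by a finitely supported probability measure that avoids $-1$ and has the same moments.

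Take the direct sum of the corresponding examples from Lemma 3.1, and weight their eigenvectors by the square roots of the masses. We obtain subspaces $C_i\subset\mathbb R^d$, with sweep $S$, and a unit vector $w$ such that

$$
\|S\|\le\sqrt{1-\rho},\qquad \|p(S)w\|\ge r^K|p(1)|\quad(\deg p\le K).
$$

Moreover, $p(S)w\ne0$ for every nonzero such $p$. Hence there is an orthonormal basis $(q_j)$ whose first $k$ vectors, for each $k\le K$, span $\mathcal K_k=\mathrm{span}\{S^j(I-S)w:j<k\}$.

Assume $x_0=0$. For a linear isometry $V:\mathbb R^d\to\mathbb R^{d+K+1}$, the sets $\{y:V^\top y-w\in C_i\}$ have the $\rho$-regular sweep

$$
Ty=y-V(I-S)(V^\top y-w),
$$

and $\mathrm{dist}(y,X)=\|V^\top y-w\|$. We build $V$ as the method runs. At the $k$th query, choose $Vq_k$ orthogonal to $y_1,\dots,y_k$ and to the earlier columns. At the end, choose the remaining columns orthogonal also to the output $y$.

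Then $V^\top y_k\in\mathcal K_{k-1}$, so each answer uses only columns already chosen. Also $V^\top y\in\mathcal K_K$, so $w-V^\top y=p(S)w$ with $p(1)=1$ and $\deg p\le K$. This proves the distance bound. The residual bound follows from $1-\|S\|\ge\rho/2$. For the last claim, $r=K/(K+1)$ and $r^K\ge1/e$. ∎

### 3.2 Constant weights

Write $\xi(\zeta)=\sum_l\xi_l\zeta^l$. The *convergence factor* of (2) is the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all $T\in\mathcal T_m(\rho)$ and all starting values.

**Theorem 3.3.** *For $m\ge3$, every $\tau$-step method has convergence factor at least $1-C\min\{\tau^{2/m}\rho,\rho^{m/(m+2)}\}$, where $C$ is absolute.*

*Proof.* Suppose the factor is at most $r\in(0,1)$. If $(1-\rho)\lambda\xi(\zeta)=1$ with $\lambda\in\Lambda$, then Lemma 3.1 gives the trajectory $\zeta^{-k}e_0$, so $|\zeta|\ge1/r$. Therefore

$$
G(w)=1-(1-\rho)\,\xi\Big(\frac{1-w}{r(1+w)}\Big)
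$$

maps the right half-plane into $\Sigma$. We have $G(1)=1$ and $G(w_*)=\rho$, where $w_*=\frac{1-r}{1+r}\ge\frac{1-r}2$. The Schwarz–Pick lemma for $G^{1/(1+\gamma)}$ gives

$$
G(w)\ge w^{1+\gamma},\qquad G(2w)\le4G(w)\qquad(0<w\le1).
$$

In particular, $w_*\le\rho^{1/(1+\gamma)}$. Put $\epsilon=1/(8\tau)$. It remains to prove $\rho\ge c_0\epsilon^\gamma w_*$ with an absolute $c_0>0$. This is now clear if $w_*\ge\epsilon$.

Otherwise consider the real polynomial

$$
Q(s)=\frac{(1+\epsilon s)^\tau G(\epsilon s)}{(1+\epsilon)^\tau G(\epsilon)} .
$$

It has no zeros in the open right half-plane and $Q(1)=1$, so its coefficients are nonnegative. Thus $|Q(s)|\le Q(2)\le5$ for $|s|\le2$. On the right half of this disc, $|\arg Q|\le5\pi/6+1/4<\pi$, because $m\ge3$.

These properties force $Q(0)+Q'(0)\ge c_0$ for an absolute $c_0>0$. If not, Montel's theorem would give a nonzero limit of such polynomials whose leading term at $0$ is $qs^j$, with $q>0$ and $j\ge2$. This limit would violate the argument bound near $0$.

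Hence $Q(s)\ge c_0s$ on $[0,1]$, and $\rho\ge G(\epsilon)Q(w_*/\epsilon)\ge c_0\epsilon^\gamma w_*$. ∎

## 4 Convergence over general functions

We now consider the two-step method

$$
y_k=x_{k-1}+\alpha(x_{k-1}-x_{k-2}),\qquad x_k=Ty_k,\qquad\alpha\ge0. \tag{4}
$$

Its stability limit turns out to be set by $m$ lines in the plane.

**Theorem 4.1.** *Let $m\ge9$. Method (4) converges to a fixed point for every $T\in\mathcal T_m$ and all starting values if and only if*

$$
(1+2\alpha)\cos^m(\pi/m)<1. \tag{5}
$$

The limits on $\alpha$ are $0.3751\ldots$ for $m=9$ and $0.3258\ldots$ for $m=10$. The classes $\mathcal T_m$ are nested, so **BDF2 ($\alpha=1/3$) converges on all of $\mathcal T_m$ exactly when $m\le9$.** For large $m$, the limit is asymptotic to $\pi^2/(4m)$.

The proof uses two lemmas. Put $a=\alpha/(1+\alpha)$, so that $\xi(\zeta)=\zeta(1-a\zeta)/(1-a)$. Since $\sec^m(\pi/m)\le\sec^9(\pi/9)<1.751$, condition (5) implies $a<0.273$. For $\zeta=-e^{\mathrm i\omega}$ with $|\omega|\le\pi$, write

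$$
\xi=-|\xi|e^{\mathrm i\phi},\qquad \phi=\omega+\arg(1+ae^{\mathrm i\omega}).
$$

Then $\phi(\pm\pi)=\pm\pi$ and $\frac{1-2a}{1-a}\le\phi'\le\frac{1+2a}{1+a}$.

**Lemma 4.2.** *If $0\le a\le0.273$, then $\log|\xi|\le(1-\phi^2/\pi^2)\log(1+2\alpha)$.*

*Proof.* Assume $a>0$ and $\omega\ge0$. Put $L=\log\frac{1+a}{1-a}=\log(1+2\alpha)$ and $\ell=L-\log|\xi|$. We must show that $\ell-L\phi^2/\pi^2\ge0$. This function vanishes at $\omega=0$ and $\omega=\pi$. Differentiation gives

$$
\frac{d\ell}{d\phi}=\frac{a\sin\omega}{(1+2a^2)(1+\beta\cos\omega)},\qquad \beta=\frac{3a}{1+2a^2}.
$$

This slope decreases beyond $\omega_1=\arccos(-\beta)$, so our function is concave in $\phi$ there. It therefore suffices to prove $d\ell/d\phi\ge2L\phi/\pi^2$ on $[0,\omega_1]$.

We have $\phi\le\frac{1+2a}{1+a}\omega$. Also $2L/(\pi^2a)\le0.416$, since $L/a$ increases with $a$. So it suffices to prove

$$
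\frac{\sin\omega}\omega\ge\kappa\,\frac{1+\beta\cos\omega}{1+\beta}\quad\text{on }[0,\omega_1],\qquad\kappa=0.416(1+2a)^2 .
$$

The left side equals $\int_0^1\cos(t\omega)\,dt$. It is concave as a function of $\cos\omega$, because $\sin(t\omega)/\sin\omega$ increases with $\omega$. Hence only the endpoints need checking.

At $\omega=0$ we have $\kappa<0.995$. At $\omega_1$ we need $\kappa\omega_1\le\sqrt{(1+\beta)/(1-\beta)}$. The logarithm of the right side is $\mathrm{artanh}\,a+\mathrm{artanh}\,2a\ge3a+3a^3$. Also $\omega_1\le\pi/2+3a$, since $\sin3a\ge3a(1-\frac32a^2)\ge\beta$. Finally, the function

$$
0.416\,(1+2a)^2\,(\pi/2+3a)\,e^{-3a-3a^3}
$$

has logarithmic derivative at least $2.58+1.25-3.68>0$ on $[0,0.273]$, and its value at $0.273$ is below $0.99$. ∎

**Lemma 4.3.** *Let $m\ge9$, $0\le a\le0.273$ and $t,t'\in[0,1]$. Then $(1-\zeta)^\gamma(1-a\zeta)^t(1-a\bar\zeta)^{t'}$ is a multiplier.*

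*Proof.* Write $(1-\zeta)^\gamma=1-\sum_{l\ge1}\sigma_l\zeta^l$ and $(1-a\zeta)^t=1-\sum_{l\ge1}\mu_l\zeta^l$. Define $\mu_l'$ in the same way from $t'$. All three sequences are nonnegative and nonincreasing. Moreover,

$$
\frac{\sigma_l}{\sigma_{l+1}}=\frac{l+1}{l-\gamma}\le\frac{18}7,\qquad \sum_l\mu_lu^l\le au\quad\text{for }0\le au\le1,
$$

and the second bound also holds for $\mu'$.

The product of the first two factors is $1-\sum_ld_l\zeta^l$, where $d_l=\sigma_l+\mu_l-\sum_{j<l}\mu_j\sigma_{l-j}$ and $\sum_ld_l=1$. Since $1-18a/7\ge a$, we get

$$
a(\sigma_l+\mu_l)\le d_l\le\sigma_l+\mu_l .
$$

For $l\ge1$, the coefficient of $\zeta^l$ in the full product is $-d_l+\sum_j\mu_j'd_{l+j}\le-d_l+a(\sigma_l+\mu_l)\le0$. The coefficient of $\zeta^{-l}$ is $-\mu_l'+\sum_jd_j\mu'_{l+j}\le0$. The product also vanishes at $\zeta=1$, so it is a multiplier. ∎

*Proof of Theorem 4.1.* **Necessity.** Take the lines in $\mathbb R^2$ at angles $i\pi/m$, $i=1,\dots,m$. On the last line, $T$ is multiplication by $-\cos^m(\pi/m)$. If (5) fails, then $1+\cos^m(\pi/m)\xi(\zeta)$ has a root $\zeta\in[-1,0)$. The trajectory $\zeta^{-k}x_0$ on that line does not converge.

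**A pointwise inequality.** Assume (3) and (5). Below, $c$ and $C$ are positive constants depending only on $m$ and $\alpha$. For $s\in[\frac12,1)$, put

$$
\varrho=|s\xi|^{1/m},\qquad M_1=(1-\zeta)^\gamma(1-a\zeta)^{1/m},\qquad M_i=\varrho^{2(i-1)}M_1 .
$$

By Lemma 4.3, each of $M_1,\dots,M_m$ is a multiplier. All of them have argument $\phi/m$.

Let $z_0,\dots,z_m$ be complex numbers with $z_0=s\xi z_m$, and set $u_i=(\varrho e^{\mathrm i\phi/m})^iz_i$. Then $u_0=-u_m$. The shift with this boundary condition is unitary, and its eigenvalues are the $m$th roots of $-1$. With sums over $1\le i\le m$, it follows that

$$
\begin{aligned}
\sum_i\mathrm{Re}\big[M_iz_i\overline{(z_i-z_{i-1})}\big]
&=\frac{|M_1|}{\varrho^2}\Big(\cos\frac\phi m\sum_i|u_i|^2-\varrho\,\mathrm{Re}\sum_iu_i\bar u_{i-1}\Big)\\
&\ge\frac{|M_1|}{\varrho^2}\Big(\cos\frac\phi m-\varrho\cos\frac\pi m\Big)\sum_i|u_i|^2 .
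\end{aligned}
$$

Let $\delta=-\log[(1+2\alpha)\cos^m(\pi/m)]>0$. The function $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$. Together with Lemma 4.2, this gives

$$
m\log\frac{\cos(\phi/m)}{\varrho\cos(\pi/m)}\ge\delta\Big(1-\frac{\phi^2}{\pi^2}\Big)-\log s\ge cW,\qquad W=|1-\zeta|+1-s.
$$

Since $\varrho$ is bounded above and away from zero,

$$
\sum_i\mathrm{Re}\big[M_iz_i\overline{(z_i-z_{i-1})}\big]\ge c\,|1-\zeta|^\gamma\,W\sum_i|z_i|^2. \tag{6}
$$

**A damped recursion.** Consider $y=s\xi x+e$ and $x_k=Ty_k$, where $e\in\ell^2$ and all sequences vanish for $k\le0$. Suppose that $x\in\ell^2$. Then the sequences $z_i$ of intermediate points are also in $\ell^2$.

By Lemma 2.1, the left side of (6), evaluated at their transforms, has nonpositive integral. Now $z_0=s\xi z_m+e$, so (6) holds up to the error term $|M_1|\,|z_1|\,|e|$. The Cauchy–Schwarz inequality yields

$$
\sum_k\|x_k-x_{k-1}\|^2\le2\int|1-\zeta|^\gamma\,W|x|^2\le C\int\frac{|1-\zeta|^\gamma}{W}|e|^2 . \tag{7}
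$$

Nonexpansiveness gives $\|x\|_{\ell^2}\le s\|x\|_{\ell^2}+\alpha\|(1-\zeta)x\|_{\ell^2}+\|e\|_{\ell^2}$. Combining this with (7),

$$
\|x\|_{\ell^2}\le\Gamma(s)\|e\|_{\ell^2},\qquad\Gamma(s)=C(1-s)^{-3/2}. \tag{8}
$$

Call $s$ *stable* if $x\in\ell^2$ for every $e\in\ell^2$. The value $\frac12$ is stable, because $\max|\xi|<2$. Suppose $s$ is stable and $|s'-s|\le1/(4\Gamma(s))$. In the recursion for $s'$, regard $(s'-s)\xi x$, truncated at time $K$, as part of the input. By causality and (8), the first $K$ iterates have $\ell^2$ norm at most $2\Gamma(s)\|e\|_{\ell^2}$, so $s'$ is stable. Since $\Gamma$ is locally bounded, every $s\in[\frac12,1)$ is stable.

**Convergence.** Method (4) is the case $s=1$ with $e_1=(1+\alpha)x_0-\alpha x_{-1}$, $e_2=-\alpha x_0$, and $e_k=0$ otherwise. For this input, the right side of (7) is bounded uniformly in $s$, because $|1-\zeta|^{\gamma-1}$ is integrable. Each iterate is continuous in $s$. Letting $s\to1$ gives $\sum_k\|x_k-x_{k-1}\|^2<\infty$.

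We finish as in [9]. For any $x^*\in X$, the numbers $\Delta_k=\|x_k-x^*\|^2-\|x_{k-1}-x^*\|^2$ satisfy

$$
\Delta_k\le\alpha\Delta_{k-1}+\alpha(1+\alpha)\|x_{k-1}-x_{k-2}\|^2 .
$$

Since $\alpha<1$, their positive parts are summable, and $\|x_k-x^*\|$ converges. Also $y_k-x_k\to0$, so every cluster point lies in $X$. Taking $x^*$ to be a cluster point proves convergence. ∎

The same lines make BDF3 diverge for $m\ge6$ and BDF4 diverge for $m\ge4$, since $\xi(-1)$ equals $-29/11$ and $-103/25$, respectively.

## 5 Acceleration of proximal sweeps

To attain the bounds of Section 3, we replace the previous iterate in Nesterov's method by a heavy-tailed average of all previous iterates. Its weights are defined by

$$
H(\zeta)=\frac{1-(1-\zeta)^\gamma}{1+(1-\zeta)^\gamma}=\sum_{l\ge1}h_l\zeta^l .
$$

Since $H=\sum_{j\ge1}2^{-j}(1-(1-\zeta)^\gamma)^j$, we have $h_l\ge0$ and $\sum_lh_l=1$. The next inequality takes the place of the missing objective function.

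**Lemma 5.1.** *Let $T\in\mathcal T_m$ and $x^*\in X$. Let $y_k$ be arbitrary points indexed by a finite interval $I$, and put $x_k=Ty_k$ and $g_k=y_k-x_k$. For nonnegative nondecreasing weights $A_k$,*

$$
2\sum_{j,k\in I,\ j<k}h_{k-j}A_j\langle g_k,x_j-x^*\rangle\le\sum_{k\in I}A_k\Phi(y_k).
$$

*Proof.* The weights are a nonnegative combination of indicators of terminal subintervals of $I$. So we may take $A_k=1$. Assume (3), set $y_k=0$ outside $I$, and put $M=1-H$. With inner products in $\ell^2$, the claim is

$$
\langle g,Mx\rangle+\tfrac12\|g\|^2\ge0 .
$$

Let $w_i=z_i-x$, so that $w_0=g$ and $w_m=0$. Summing Lemma 2.1 over the $m$ functions gives

$$
\langle g,Mx\rangle\ge\sum_{i=1}^{m-1}\langle w_i-w_{i-1},Mw_i\rangle .
$$

We pass to transforms. For complex $w_i$ and $\zeta\ne1$, put

$$
q=\sum_{i=1}^{m-1}|w_i|^2-\sum_{i=2}^{m-1}w_i\bar w_{i-1},\qquad N=\frac1M=\frac{1+(1-\zeta)^{-\gamma}}2 .
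$$

It suffices to prove

$$
2\,\mathrm{Re}(\bar Nq)\ge|w_1|^2. \tag{9}
$$

Indeed, $M=|M|^2\bar N$, so (9) gives $\frac12|w_0|^2+\mathrm{Re}[M(q-w_1\bar w_0)]\ge\frac12(|w_0|-|Mw_1|)^2\ge0$.

For $0<\theta\le\pi/m$, let $s_i=\sin((m-i)\theta)$. We use

$$
2|w_iw_{i-1}|\le\frac{s_i}{s_{i-1}}|w_{i-1}|^2+\frac{s_{i-1}}{s_i}|w_i|^2\quad(2\le i<m),\qquad s_{i-1}+s_{i+1}=2s_i\cos\theta .
$$

All terms except the one in $|w_1|^2$ cancel, leaving

$$
2\,\mathrm{Re}(e^{\pm\mathrm i\theta}q)\ge\kappa(\theta)|w_1|^2,\qquad\kappa(\theta)=\frac{\sin m\theta}{\sin(m-1)\theta}\ge0. \tag{10}
$$

By continuity, this also holds at $\theta=0$, with $\kappa(0)=m/(m-1)>1$.

Write $1-\zeta=2e^{-\mathrm i\psi}\cos\psi$. By symmetry and continuity, assume $0<\psi<\pi/2$. Put $\theta=\psi/m$ and $t=(2\cos\psi)^{-\gamma}$. Then $N=(1+te^{2\mathrm i\theta})/2$, and

$$
\kappa(\theta)\cos\theta=\frac1{1-\cot\psi\tan\theta}\ge1+\frac\gamma2\cos\psi .
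$$

If $t\ge1$, write $N=e^{\mathrm i\theta}\cos\theta+\frac{t-1}2e^{2\mathrm i\theta}$. Applying (10) to each term proves (9).

If $t<1$, write $N=te^{\mathrm i\theta}\cos\theta+\frac{1-t}2$. Now (10) gives the coefficient $\frac12+\frac t2(1+\gamma\cos\psi)$ in front of $|w_1|^2$. This is at least $1$, because $1/t\le(1+\cos\psi)^\gamma\le1+\gamma\cos\psi$. ∎

### 5.1 Growing order

For $k\ge1$, define

$$
p_k=\prod_{j=1}^{k-1}\Big(1+\frac\gamma j\Big),\qquad q_k=\prod_{j=1}^{k-1}\Big(1+\frac{2\gamma}j\Big),\qquad A_k=\frac{p_k+q_k}{32},
$$

and let $b_k\ge1$ solve $b_k^2-b_k=(q_k-p_k)/32$. Starting from $v_0=x_0$, run

$$
y_k=\frac{v_{k-1}}{b_k}+\frac1{b_k^2}\sum_{j=1}^{k-1}h_{k-j}A_jx_j,\qquad x_k=Ty_k,\qquad v_k=v_{k-1}-b_k(y_k-x_k). \tag{11}
$$

The coefficients depend only on $m$ and $k$.

**Theorem 5.2.** *For every $T\in\mathcal T_m$ and $x^*\in X$, method (11) satisfies*

$$
\sum_{k\ge1}k^{2/m}\,\Phi(y_k)\le16\|x_0-x^*\|^2 .
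$$

*Proof.* The generating functions of $p_k$ and $q_k$ are $\zeta(1-\zeta)^{-1-\gamma}$ and $\zeta(1-\zeta)^{-1-2\gamma}$. Multiplying their sum by $H$ gives

$$
\sum_{j<k}h_{k-j}A_j=\frac{q_k-p_k}{32}=b_k^2-b_k .
$$

Thus $y_k$ is an affine combination of $x_0,\dots,x_{k-1}$, and we may take $x^*=0$. Expanding the update of $v_k$ gives

$$
\|v_{k-1}\|^2-\|v_k\|^2=b_k^2\Phi(y_k)-2\sum_{j<k}h_{k-j}A_j\langle g_k,x_j\rangle. \tag{12}
$$

Summing (12) and applying Lemma 5.1, we get $\sum_{k\le K}(b_k^2-A_k)\Phi(y_k)\le\|x_0\|^2$.

It remains to bound $b_k^2-A_k=b_k-p_k/16$. From $(1+1/j)^\gamma\le1+\gamma/j\le1+1/j$ we get $k^\gamma\le p_k\le k$. Next, $q_k\ge(p_k^2+p_k)/2$ by induction; the inductive step reduces to $\gamma p_k\le k$. Hence

$$
b_k^2-b_k\ge\frac{p_k^2-p_k}{64}\ge\Big(\frac{p_k}8\Big)^2-\frac{p_k}8 .
$$

So $b_k\ge p_k/8$, and $b_k^2-A_k\ge k^\gamma/16$. ∎

Let $\bar y_K$ be the average of $y_1,\dots,y_K$ with weights $k^\gamma$. These weights sum to at least $K^{1+\gamma}/2$. For convex feasibility, Section 2.3 and convexity then give

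$$
\max_i\mathrm{dist}^2(\bar y_K,C_i)\le\frac{32\,mR^2}{K^{1+2/m}},
$$

with no regularity assumption. Regularity turns this into a linear rate.

**Theorem 5.3.** *Let $T\in\mathcal T_m$ be $\rho$-regular. Restart (11) from $\bar y_K$ after every $K=\lceil128\rho^{-m/(m+2)}\rceil$ sweeps. Then each round at least halves the distance to $X$.*

*Proof.* Let $x^*$ be the point of $X$ nearest to $x_0$. Theorem 5.2 and convexity of $\mathrm{dist}^2(\cdot,X)$ give $\mathrm{dist}^2(\bar y_K,X)\le32R^2/(\rho K^{1+\gamma})\le R^2/4$. ∎

Applying this to a sequence of regularized maps gives the optimal residual.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. For all $m\ge2$ and $K\ge1$, a multi-step method with coefficients depending only on $m$ and $K$ uses at most $K$ sweeps and returns, for every $T\in\mathcal T_m$, a point $y$ with*

$$
\|y-Ty\|\le\frac{CR}{K^{1+2/m}} .
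$$

*Proof.* The map $G=I-T$ is monotone and $2$-Lipschitz. Its resolvent $J_t=(I+tG)^{-1}$ satisfies $\|z-J_tz\|\le t\|Gz\|$, and $I-J_t$ is nonexpansive.

The point $J_tc$ is the fixed point of $y\mapsto(c+tTy)/(1+t)$. By Moreau's characterization in Section 2.3, $(c+t\,\mathrm{prox}_{f_m})/(1+t)$ is a proximal map. So the regularized map belongs to $\mathcal T_m(1/(1+t))$, with the same $m$, and evaluating it costs one sweep.

Fix $S\ge1$ and put $c_0=x_0$. For $s=1,\dots,S$, let $t_s=2^{S-s}$ and $u_s=J_{t_s}c_{s-1}$. Apply $s$ rounds of Theorem 5.3 to the regularized map, starting at $c_{s-1}$. The output $c_s$ satisfies

$$
\|c_s-u_s\|\le2^{-s}\|c_{s-1}-u_s\|=2^{-s}t_s\|Gu_s\| .
$$

We have $t_1\|Gu_1\|\le R$, and

$$
t_{s+1}\|Gu_{s+1}\|\le\|u_s-J_{t_{s+1}}u_s\|+\|c_s-u_s\|\le t_{s+1}(1+2^{1-s})\|Gu_s\| .
$$

Since $t_S=1$, we also have $\|Gc_S\|\le(1+2^{1-S})\|Gu_S\|$. Therefore $\|Gc_S\|\le2e^2\,2^{-S}R$.

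Because $1/(1+\gamma)\ge1/2$, the number of sweeps is at most

$$
129\sum_{s=1}^Ss\,(2t_s)^{1/(1+\gamma)}\le C'\,2^{S/(1+\gamma)},
$$

with $C'$ absolute. Take the largest $S$ for which the last bound is at most $K$. If there is none, return $x_0$, whose residual is at most $2R$. ∎

### 5.2 Constant weights

Truncating the memory gives methods of the original form (2) that match Theorem 3.3.

**Theorem 5.5.** *For all $m\ge2$, $\tau\ge1$ and $\rho\in(0,1)$, some $\tau$-step method has convergence factor at most $1-\frac1{192}\min\{\tau^{2/m}\rho,\rho^{m/(m+2)}\}$ on $\mathcal T_m(\rho)$.*

*Proof.* Let $N=\min\{\tau,\lfloor\rho^{-1/(1+\gamma)}\rfloor\}$. It suffices to obtain the factor $1-N^\gamma\rho/96$. If $N^\gamma\le12$, the plain iteration does so. Otherwise put

$$
b=\frac{N^\gamma}{12},\qquad\eta=\frac{b\rho}4\le\frac1{48N},\qquad\tilde h_l=h_l\Big(1-\frac lN\Big)_+(1-\eta)^l .
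$$

The inequality $\min\{1,2t\}\le3(1-e^{-t})$ gives

$$
1-\sum_l\tilde h_l\le\sum_lh_l\min\{1,2l/N\}\le3\big(1-H(e^{-1/N})\big)\le6N^{-\gamma}=\frac1{2b} .
$$

Hence $A=(b^2-b)/\sum_l\tilde h_l$ satisfies $0\le A\le b^2-b/2$. Define

$$
u_k=A\sum_l\tilde h_lx_{k-l},\qquad v_k=bx_k-\frac{u_k}b,\qquad v_k'=(1-\eta)v_{k-1}+\eta x_{k-1},\qquad y_k=\frac{v_k'}b+\frac{u_k}{b^2}.
$$

Then $y_k$ is a fixed affine combination of $x_{k-1},\dots,x_{k-N}$, and $v_k=v_k'-bg_k$. Take $x^*=0$. As in (12),

$$
\|v_k'\|^2-\|v_k\|^2=b^2\Phi(y_k)-2A\sum_l\tilde h_l\langle g_k,x_{k-l}\rangle .
$$

Put $E_k=(1-\eta)^{-k}$. Apply Lemma 5.1, with weights $E_k$, to the intersection of $[1,K]$ with each window of $N$ consecutive integers. Sum over the windows and divide by $N$. A pair $j\le k$ lies in $(N-k+j)_+$ windows, so

$$
2\sum_{1\le j<k\le K}E_k\tilde h_{k-j}\langle g_k,x_j\rangle\le\sum_{k=1}^KE_k\Phi(y_k).
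$$

Also $\Phi(y_k)\ge\rho\|x_k\|^2$ and $(b^2-A)\rho\ge2\eta$. Therefore

$$
2\eta\sum_{k=1}^KE_k\|x_k\|^2-C_0\le\sum_{k=1}^KE_k\big(\|v_k'\|^2-\|v_k\|^2\big)\le\|v_0\|^2+\frac\eta{1-\eta}\sum_{k=0}^{K-1}E_k\|x_k\|^2 .
$$

Here $C_0$ bounds the finitely many terms involving starting values and does not depend on $K$. The second inequality uses convexity of $\|\cdot\|^2$ and telescoping.

Since $\eta<\frac12$, the series $\sum_kE_k\|x_k\|^2$ converges. The factor is thus at most $\sqrt{1-\eta}\le1-N^\gamma\rho/96$. ∎

**Discussion.** For $m\ge3$, full acceleration with constant weights requires a memory of order $\rho^{-m/(m+2)}$, whereas two steps suffice for two subspaces. The lower bounds concern methods that, like (2), use whole sweeps. They do not restrict methods that reorder or average the individual projections.

## 6 Conclusion

The number of maps in a sweep determines both the stability and the speed of multi-step methods. BDF2 is safe for up to nine maps. The optimal residual exponent is $1+2/m$, which moves from Nesterov's value $2$ toward Halpern's value $1$ as $m$ grows. In both results, subspaces already give the worst case among convex problems. We have not determined the exact inertia limits for $3\le m\le8$, or the largest safe $m$ for BDF3 and BDF4.
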